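\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\xopt}{x^{\star}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P(\mathbf A)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Solve}{Solve}

\title{\bf How Fast Can Quantization Be Refined Without Overload?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed regularized regression with fixed-length messages whose quantization intervals shrink on a preset schedule. McGlohon and Patterson analyzed a semi-stochastic method of this kind under the hypothesis that no value ever leaves its interval. We give an example on which this hypothesis fails with probability one for all admissible parameters. We then ask how fast a method can be if it must succeed on every run. Consider convex quadratic objectives on $N$ nodes, with $m$ variables per node, neighborhoods of size at most $D$, and condition number $\chi$. We construct a periodic activation order, computed once from the Hessians, that never overloads its quantizers and reaches accuracy $\epsilon$ with
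\[
O\Big(\big(N+\sqrt{N\chi\min\{D,\log 2m\}}\,\big)\log(D\chi/\epsilon)\Big)
\]
local gradients, for all bounded data and all convex regularizers that separate over the nodes. We prove a matching lower bound for deterministic first-order methods that know the Hessians up to a change of basis. It matches on every regular graph when $\chi\ge N$, $\epsilon$ is small, and $m$ is large.
\end{abstract}

\section{Introduction}

Nodes that solve a regression problem over a low-rate network must quantize what they send. In \emph{quantization refinement}, the word length is fixed and the quantization intervals shrink geometrically, so no scale information has to be exchanged. The scheme depends on every transmitted value staying in its interval. We call a violation an \emph{overload}. We measure speed in \emph{activations}, in each of which one node evaluates its gradient and communicates with its neighbors.

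Let $\chi$ be the ratio of the local smoothness constant to the global strong convexity constant. Pu, Zeilinger, and Jones~\cite{PZJ} designed overload-free quantizers for full-gradient methods. Their accelerated method needs $O(N+\sqrt{ND\chi})$ activations per halving of the error. McGlohon and Patterson~\cite{MP} applied refinement to Prox-SVRG~\cite{XZ}, which samples nodes at random. Their bound corresponds to $O(N+\chi)$ activations per halving, but it assumes that no overload occurs. They anticipated a procedure for choosing initial intervals that would ensure this. Later quantized SVRG methods~\cite{HALP,GM} instead recompute the range from the norm of the full gradient, which is a network-wide quantity. Without quantization, randomized methods need only $O(N+\sqrt{N\chi})$ activations per halving in expectation~\cite{AZ}. Deterministic methods with no prior knowledge of the objectives need order $N\sqrt\chi$ when $D=N$ and $\chi$ and the dimension are large~\cite{WS}.

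These results suggest that a guarantee against overload costs the whole advantage of sampling. We show that for quadratic objectives, the setting of~\cite{MP}, it costs only a factor $\sqrt{\log 2m}$ if the activation order may be chosen from the Hessians, and that this factor cannot be removed. Our contributions are the following.
\begin{itemize}
\item We give an overload-free method that needs $O(N+\sqrt{N\chi\min\{D,\log 2m\}})$ activations per halving, with $O(\log(Nm\chi))$ bits per scalar (Theorem~\ref{upper.thm}). One order serves all bounded measurements and all separable convex regularizers. For bounded $m$, it attains the accelerated stochastic rate on every run. If also $D=N$ and $\chi=N^2$, it lowers the $N^2$ of both~\cite{PZJ} and~\cite{MP} to $N^{3/2}$.
\item We prove a lower bound for deterministic first-order methods, even adaptive and unquantized ones, that know the Hessians up to a change of basis (Theorem~\ref{lower.thm}). It matches our rate on regular graphs for $\chi\ge N$, small $\epsilon$, and large $m$ (Corollary~\ref{tight.cor}). The hard regularizer is a weighted elastic net. For ridge regression, the extra factor disappears at high accuracy.
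\item We show that the procedure anticipated in~\cite{MP} does not exist in general. On a least-squares example, that method overloads almost surely for every admissible choice of parameters (Theorem~\ref{overload.thm}).
\end{itemize}

Our method uses recursive preconditioning, as in~\cite{ST}. The closest version is the regularized chain of Derezi\'nski and Sidford~\cite{DS}, which solves unconstrained regression with random sketches. Our chain must consist of subsets of nodes, and it must tolerate a nonsmooth regularizer and quantization errors. Each level runs a variant of the accelerated extragradient method of Monteiro and Svaiter~\cite{MS}. The lower bound combines the classical quadratic chain~\cite{Nes} with an idea of Woodworth and Srebro~\cite{WS}, who give each new link to components that were not just queried. Here the adversary must do so within Hessians announced in advance.

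Section~\ref{prelim.sec} collects the tools, and Section~\ref{problem.sec} fixes the model. The method is described in Section~\ref{algorithm.sec} and analyzed in Section~\ref{analysis.sec}. Section~\ref{lower.sec} contains the two negative results, and Section~\ref{conclusion.sec} discusses what remains open.

\section{Preliminaries}\label{prelim.sec}

Throughout, $A_1,\dots,A_N$ are symmetric $d\times d$ matrices with $0\preceq A_i\preceq I$, and $A_S=\sum_{i\in S}A_i$. We write $[N]=\{1,\dots,N\}$ and $\|x\|_B^2=x\tp Bx$. Asymptotic notation hides only absolute constants.

\subsection{Inexact Accelerated Preconditioned Method}

A \emph{product} is an evaluation of $A_Sw$, and $w$ is its \emph{input}. Each product is returned with an arbitrary additive error of norm at most $\zeta$.

\begin{definition}
Let $B\succeq 2I$ and $\Lambda\ge1$. A $(B,\Lambda)$-\emph{solver} is a routine $\Solve(\Psi,y,g)$ that makes products with a fixed sequence of sets $S$. Given a proper closed convex function $\Psi$ and $y,g\in\mathbb R^d$, it returns $x$ and $\psi\in\partial\Psi(x)$. For all $\zeta\ge0$ and all admissible errors, the following must hold.
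\begin{enumerate}
\item[(S1)] $\|g+B(x-y)+\psi\|_{B^{-1}}\le\frac1{10}\|x-y\|_B+\Lambda\zeta$.
\item[(S2)] Every product input has norm at most $\Lambda(\|x-y\|_B+\Lambda\zeta)$.
\item[(S3)] If $\Psi=0$, then $x-y$ is a linear function of $g$ and the errors. When the errors vanish, it equals $-Zg$ for a fixed symmetric matrix $Z$.
\end{enumerate}
\end{definition}

A solver thus approximates a proximal step in the norm $\|\cdot\|_B$. For $\tau\ge2$, the exact step
\begin{equation}\label{base.eq}
x=\prox_{\Psi/\tau}(y-g/\tau),\qquad \psi=\tau(y-x)-g
\end{equation}
is a $(\tau I,1)$-solver that makes no products. Algorithm~\ref{acc.alg} uses a solver to minimize $Q+\Psi$, where $Q$ is a convex quadratic. Its second call to the solver applies the fixed matrix $Z$ to a subgradient. This is why the constant accuracy in (S1) is enough for acceleration.

\begin{algorithm}[ht]
\caption{Inexact accelerated preconditioned method.}\label{acc.alg}
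\begin{algorithmic}
\State \textbf{Input:} $Q$, $\Psi$, a solver, a point $y_0$, parameters $\theta$ and $T$
\State $(x_0,\psi_0)=\Solve(\Psi,y_0,\nabla Q(y_0))$, \quad $z_0=x_0$
\For{$t=1,\dots,T$}
\State $y_t=(x_{t-1}+\theta z_{t-1})/(1+\theta)$
\State $(x_t,\psi_t)=\Solve(\Psi,y_t,\nabla Q(y_t))$
\State $(w_t,0)=\Solve(0,0,\nabla Q(x_t)+\psi_t)$
\State $z_t=(1-\theta)z_{t-1}+\theta x_t+w_t/\theta$
\EndFor
\State \textbf{Return} $(x_T,\psi_T)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{acc.thm}
Run Algorithm~\ref{acc.alg} with a $(B,\Lambda)$-solver and $0<\theta\le1/4$. Suppose that $Q$ has Hessian $H\preceq B/10$ and that $\Phi=Q+\Psi$ satisfies
\begin{equation}\label{sc.eq}
\Phi(x')\ge\Phi(x)+v\tp(x'-x)+\theta^2\|x'-x\|_B^2
\qquad\text{for all }x,x'\text{ and }v\in\partial\Phi(x).
\end{equation}
Suppose that each product and each evaluation of $\nabla Q$ has error at most $\zeta$. Let $x^\dagger$ minimize $\Phi$, and put $\rho_t=e^{-\theta t/2}\|y_0-x^\dagger\|_B+\Lambda\zeta/\theta$. Then, for an absolute constant $C_0\ge1$,
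\[
\theta\|x_t-x^\dagger\|_B+\|\nabla Q(x_t)+\psi_t\|_{B^{-1}}\le C_0\rho_t .
\]
Moreover, $x_t-y_0$, $y_t-y_0$, and all product inputs inside the solver have norm at most $C_0\Lambda\rho_0/\theta$.
\end{theorem}
We prove this theorem in the appendix.

\subsection{Selecting a Subset of the Matrices}

The next lemma uses the barrier method of~\cite{BSS} with a higher-power potential, as in~\cite{ALO}. Kathuria~\cite{Kat} recently proved a two-sided partition theorem with a logarithmic dependence on the rank of the matrices. In a network that rank can be $Dm$. We need only a one-sided bound, and for this the logarithm of the dimension \emph{per matrix} suffices.

\begin{lemma}\label{select.lem}
Let $k\ge5$, $q>0$, and $|S|\le q$. Let $p\ge1$ be an integer with $2^p\ge4kd/q$, and let $\tau\ge4kp$. Then a greedy procedure finds $S'\subseteq S$ with
\[
|S'|\le21q/k,\qquad \tau I+A_S\preceq k(\tau I+A_{S'}).
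\]
\end{lemma}
\begin{proof}
If $q<k$, then $A_S\preceq\tau I$ and we take $S'=\emptyset$. Assume $q\ge k$. Put $B=\tau I+A_S$ and $X_i=B^{-1/2}A_iB^{-1/2}$, so that $\|X_i\|\le1/\tau$. For the current set $S'$, let $X=\tau B^{-1}+\sum_{i\in S'}X_i$. All sums below run over $i\in S\setminus S'$, so $\sum X_i=I-X$. We maintain a number $\ell$ with
\[
Y:=X-\ell I\succ0,\qquad \tr Y^{-p}\le dk^p .
\]
This holds for $S'=\emptyset$ and $\ell=-1/k$. Each step raises $\ell$ by $h=1/(10q)$ and adds at most one index. After $\lceil20q/k\rceil\le21q/k$ steps, $1/k\le\ell\le1.1/k$. Then $X\succeq I/k$, which is the claim.

To make a step, let $E$ be the spectral part of $Y^{-1}$ with eigenvalues above $4k$. Then
\[
Y^{-1}\preceq4kI+E,\qquad \tr E\le(4k)^{1-p}dk^p\le q/2^p\le q/p .
\]
In particular $\|Y^{-1}\|\le\max\{4k,q\}\le4q$, so $\bar Y:=Y-hI\succeq Y/2$. If $\tr\bar Y^{-p}\le dk^p$, we add nothing. Otherwise, the power mean inequality gives $\gamma:=\tr\bar Y^{-p-1}\ge k\tr\bar Y^{-p}$. With $\gamma_i=\tr(\bar Y^{-p-1}X_i)$, we obtain
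\[
\sum\gamma_i=(1-\ell-h)\gamma-\tr\bar Y^{-p}\ge(1-2.1/k)\gamma\ge\gamma/2 .
\]
Let $\Xi_i=\bar Y^{-1/2}X_i\bar Y^{-1/2}$. Since $\|\Xi_i\|=\|X_i^{1/2}\bar Y^{-1}X_i^{1/2}\|\le8k/\tau+2\tr(EX_i)$, we have
\[
\sum(1+p\|\Xi_i\|)\le q+2q+2q=5q .
\]
Hence some $i\in S\setminus S'$ has $\gamma_i/(1+p\|\Xi_i\|)\ge h\gamma$, and we add it.

The Lieb--Thirring inequality states that $\tr(U^{1/2}VU^{1/2})^p\le\tr(U^pV^p)$ for $U,V\succeq0$~\cite[Ch.~IX]{Bha}. Together with $(1+y)^{-p}\le1-py/(1+p\|\Xi_i\|)$ for $0\le y\le\|\Xi_i\|$, it yields
\[
\tr(\bar Y+X_i)^{-p}\le\tr\big(\bar Y^{-p}(I+\Xi_i)^{-p}\big)\le\tr\bar Y^{-p}-ph\gamma\le\tr Y^{-p}.
\]
The last step uses the convexity of $y^{-p}$. So the invariant is preserved.
\end{proof}

\subsection{Dithered Quantization and Overload}

We use the quantizer of~\cite{MP}, applied to each coordinate. It has a midpoint $\bar z$, an interval size $U$, and a step $\Delta=U/(2^n-1)$. The sender adds a shared dither $\nu\in[-\Delta/2,\Delta/2]$ to the input $z$ and rounds to the lattice $\bar z+\Delta\mathbb Z$. The receiver subtracts $\nu$. An overload is the event $|z-\bar z|>U/2$. For $n\ge2$, inputs within $U/4$ of the midpoint produce at most $2^n$ lattice points, whatever the dither.

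The \emph{ideal} quantizer uses the whole lattice, and a run agrees with its ideal version up to the first overload. The ideal error never exceeds $\Delta/2$. If $\nu$ is uniform and independent of the past, this error is uniform on $[-\Delta/2,\Delta/2]$ and independent of the past~\cite{LWV}.

\section{Problem Formulation}\label{problem.sec}

As in~\cite{MP}, the network is a connected undirected graph on $N\ge2$ nodes. The set $\cN_i$ contains node $i$ and its neighbors, and $D=\max_i|\cN_i|$. Node $i$ owns a block $x_i\in\mathbb R^m$, so $d=Nm$. The task is
\[
\underset{x\in\mathbb R^d}{\text{minimize}}\quad G(x)=F(x)+R(x),\qquad F(x)=\frac1N\sum_{i=1}^Nf_i(x).
\]
We scale the objective so that the local smoothness constant is $1$.

\begin{assumption}\label{f.assum}
Each $f_i(x)=\frac12x\tp A_ix-b_i\tp x$ depends only on the blocks in $\cN_i$, and $0\preceq A_i\preceq I$.
\end{assumption}
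\begin{assumption}
The regularizer is $R(x)=\sum_iR_i(x_i)$, with each $R_i$ proper, closed, and convex. The function $G$ is $\mu$-strongly convex, and $\chi=1/\mu\ge1$.
\end{assumption}
\begin{assumption}\label{bound.assum}
The minimizer satisfies $\|\xopt\|\le1$, and $\|b_i\|\le1$ for all $i$.
\end{assumption}

Any other known bound reduces to Assumption~\ref{bound.assum} by rescaling $x$. In a sensor network, the Hessians $\mathbf A=(A_1,\dots,A_N)$ describe the sensors and are available at design time. The measurements, which determine the $b_i$, and the regularizer come later.

Let $\cP$ be the set of problems that satisfy Assumptions~\ref{f.assum}--\ref{bound.assum} and have Hessians $WA_iW\tp$, for some common orthogonal $W=\mathrm{diag}(W_1,\dots,W_N)$. A \emph{first-order method for $\mathbf A$} is a deterministic rule that knows $\mathbf A$, $\mu$, and $R$. At each activation it picks a node $i$ and a point $y$, using all earlier replies, and receives $f_i(y)$ and $\nabla f_i(y)$. At the end it outputs an estimate. The unknown basis $W$ forces the method to reach the Hessians through gradients. Without it, one sweep would reveal the whole problem. All basis-independent information about $\mathbf A$ is free.

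We define $M^\star(\epsilon)$ as the least $M$ such that every $\mathbf A$ has a method that, after $M$ activations, is within distance $\epsilon$ of $\xopt$ on all of $\cP$.

This worst-case quantity is the one that limits refinement. Suppose that a protocol quantizes each iterate $\tilde x^{(s)}$ around the previous quantized iterate, with interval size $U_s=U_0\kappa^{s/2}$. A run without overload has $\|\tilde x^{(s+1)}-\tilde x^{(s)}\|_\infty\le U_s$. If that run converges to $\xopt$, then
\[
\|\tilde x^{(s)}-\xopt\|\le\sqrt d\,U_s/(1-\sqrt\kappa).
\]
If this is guaranteed for every outcome of the protocol's random choices, then fixing those choices gives a deterministic method with the same error bound.

\section{Algorithm}\label{algorithm.sec}

\emph{Offline stage.} For an integer $k$, put $\theta_0=(40k)^{-1/2}$ and $T_0=\lceil2\theta_0^{-1}\log(500C_0k)\rceil$. Since $T_0=O(\sqrt k\log k)$, we can fix an absolute constant $k$ with $84(T_0+1)\le k$. Let
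\[
q_j=N(21/k)^j,\qquad p_j=2^j\lceil\log_2(4km)\rceil,\qquad \tau_j=4kp_j ,
\]
and let $J=O(\log N)$ be the first index with $q_J<1$. We have $2^{p_j}\ge(4km)^{j+1}\ge4kd/q_j$. Repeated use of Lemma~\ref{select.lem} therefore gives sets $[N]=S_0\supseteq\dots\supseteq S_J=\emptyset$ with $|S_j|\le q_j$, such that the matrices $B_j=\tau_jI+A_{S_j}$ satisfy
\begin{equation}\label{chain.eq}
B_j\preceq kB_{j+1},\qquad B_{j+1}\preceq2B_j .
\end{equation}
The second inequality holds because the sets are nested and $\tau_{j+1}=2\tau_j$. Both inequalities survive conjugation by $W$, so the same sets serve all of $\cP$. In this section and the next, $A_i$ denotes the actual Hessian of $f_i$.

\emph{Recursive solver.} Let $\Solve_J$ be the step~\eqref{base.eq} with $\tau=\tau_J$. For $j<J$, the routine $\Solve_j(\Psi,y,g)$ runs Algorithm~\ref{acc.alg} from $y_0=y$, with solver $\Solve_{j+1}$, parameters $\theta_0$ and $T_0$, regularizer $\Psi/(10k)$, and
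\[
\nabla Q(x)=\big(g+B_j(x-y)\big)/(10k).
\]
It returns $(x_T,10k\psi_T)$, where $T=T_0$. Put $\Lambda_j=(100C_0k^2)^{J-j}$.

If $\tau_0<D$, the \emph{top solver} is $\Solve_0$, and we set $(B,\Lambda)=(B_0,\Lambda_0)$. Otherwise it is~\eqref{base.eq} with $\tau=D$, and we set $(B,\Lambda)=(DI,1)$. The remaining parameters are
\[
\theta=\big(20(1+\min\{\tau_0,D\}\chi/N)\big)^{-1/2},\qquad
T=\lceil2\theta^{-1}\log(2C_0/\theta^2)\rceil,\qquad
U_s=20C_0\Lambda\sqrt{2D}\,\theta^{s-1}.
\]
The word length $n$ is the least integer with $2^n-1\ge40C_0^2\Lambda^2N\sqrt d/\theta^4$.

\begin{algorithm}[ht]
\caption{Overload-free quantization refinement.}\label{dist.alg}
\begin{algorithmic}
\State \textbf{Initialize:} $\tilde x^{(0)}=0$, \ $\hat x^{(-1)}=0$, \ $\hat g_i^{(-1)}=0$
\For{$s=0,1,\dots$}
\State Set every interval size to $U_s$.
\State Quantize $\tilde x^{(s)}$ with midpoint $\hat x^{(s-1)}$, and share the blocks of the result $\hat x^{(s)}$ with neighbors.
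\State Each node $i$ quantizes $\nabla f_i(\hat x^{(s)})$ with midpoint $\hat g_i^{(s-1)}$, and shares the blocks of the result $\hat g_i^{(s)}$.
\State Run Algorithm~\ref{acc.alg} on $Q=NF/10$, $\Psi=NR/10$ from $\tilde x^{(s)}$, with the top solver and $\theta,T$,
\State \qquad evaluating $\nabla Q(x)$ as $\frac1{10}\big(\sum_i\hat g_i^{(s)}+A_{[N]}(x-\tilde x^{(s)})\big)$.
\State $\tilde x^{(s+1)}=x_T$
\EndFor
\end{algorithmic}
\end{algorithm}

\emph{Communication.} In Algorithm~\ref{dist.alg}, each node stores its own block of every vector, so linear combinations and the step~\eqref{base.eq} are local. A product $A_Sw$ activates each $i\in S$ once. The neighbors of $i$ send their blocks of $w$, quantized with midpoint $0$. From the received vector $\hat w$, node $i$ forms $A_i\hat w=\nabla f_i(\hat w)-\nabla f_i(0)$, using a stored copy of $\nabla f_i(0)$. It quantizes the result with midpoint $0$ and returns to each neighbor that neighbor's block. An activation thus costs at most $2Dmn$ bits. The activation order is the same in every epoch, and no norms or other network-wide scalars are computed.

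\section{Algorithm Analysis}\label{analysis.sec}

We begin by showing that the whole recursion costs as much as a constant number of sweeps.

\begin{lemma}\label{solver.lem}
The routine $\Solve_j$ is a $(B_j,\Lambda_j)$-solver and uses at most $4(T_0+1)q_j$ activations.
\end{lemma}
\begin{proof}
The case $j=J$ is clear. Assume the claim for $j+1$. By~\eqref{chain.eq}, the Hessian $H=B_j/(10k)$ satisfies $B_{j+1}/(20k)\preceq H\preceq B_{j+1}/10$, so Theorem~\ref{acc.thm} applies with $\theta_0$. Let $(x,\psi)$ be the output, let $v=(g+B_j(x-y)+\psi)/(10k)$, and let $\sigma=\|y-x^\dagger\|_{B_{j+1}}$. The choice of $T_0$ gives
\[
\theta_0\|x-x^\dagger\|_{B_{j+1}}+\|v\|_{B_{j+1}^{-1}}\le\frac{\sigma}{500k}+\frac{C_0\Lambda_{j+1}\zeta}{\theta_0}.
\]
Since $500k\theta_0\ge2$, the triangle inequality and~\eqref{chain.eq} yield
\begin{equation}\label{sigma.eq}
\sigma\le2\sqrt2\,\|x-y\|_{B_j}+80kC_0\Lambda_{j+1}\zeta .
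\end{equation}
Consequently,
\[
10k\|v\|_{B_j^{-1}}\le10\sqrt2\,k\|v\|_{B_{j+1}^{-1}}\le\tfrac{2}{25}\|x-y\|_{B_j}+\Lambda_j\zeta ,
\]
which proves (S1). By Theorem~\ref{acc.thm}, every product input has norm at most $C_0\Lambda_{j+1}(\sigma+\Lambda_{j+1}\zeta/\theta_0)/\theta_0$. With~\eqref{sigma.eq}, this proves (S2).

Let $\Psi=0$, and let $Z$ be the matrix of $\Solve_{j+1}$. By induction on $t$, the vectors $x_t-y$, $y_t-y$, and $z_t-y$ are linear in $g$ and the errors. Without errors, each has the form $\pi(ZH)Zg$ for a fixed polynomial $\pi$. The matrix $\pi(ZH)Z$ is symmetric, which proves (S3).

Finally, Algorithm~\ref{acc.alg} makes at most $2(T_0+1)$ products with $S_j$ and at most as many calls to $\Solve_{j+1}$. Each call costs at most $4(T_0+1)\cdot21q_j/k\le q_j$ activations. The stated count follows.
\end{proof}

\begin{theorem}\label{upper.thm}
For every problem in $\cP$ and every dither sequence, Algorithm~\ref{dist.alg} never overloads, and $\|\tilde x^{(s)}-\xopt\|\le\sqrt D\,\theta^s$ for all $s$. It uses $n=O(\log(Nm\chi))$ bits per scalar, and it reaches any accuracy $\epsilon\le1/2$ within
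\[
O\Big(\big(N+\sqrt{N\chi\min\{D,\log2m\}}\,\big)\log(D\chi/\epsilon)\Big)
\]
activations.
\end{theorem}
\begin{proof}
Each block lies in at most $D$ neighborhoods, so $A_{[N]}\preceq DI$. For either top solver, it follows that $2I\preceq B\preceq2DI$ and $A_{[N]}\preceq B\preceq A_{[N]}+\min\{\tau_0,D\}I$. For $\Phi=NG/10$ and $v\in\partial\Phi(x)$,
\[
\Phi(x')-\Phi(x)-v\tp(x'-x)\ge\tfrac1{20}\max\big\{\|x'-x\|_{A_{[N]}}^2,\ N\mu\|x'-x\|^2\big\}\ge\theta^2\|x'-x\|_B^2 .
\]
Hence Theorem~\ref{acc.thm} applies in every epoch.

We analyze the run with ideal quantizers. Put $E_s=\sqrt{2D}\,\theta^s$ and $\zeta_s=\theta^3E_s/(2C_0\Lambda)$. By the choice of $n$, each vector quantized in epoch $s$ has error at most $\sqrt d\,U_s/(2(2^n-1))\le\zeta_s/(2N)$. So every product has error at most $\zeta_s$. The same bound holds for $\sum_i\hat g_i^{(s)}$ as an estimate of $N\nabla F(\tilde x^{(s)})$, and hence for every evaluation of $\nabla Q$.

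We claim that $\|\tilde x^{(s)}-\xopt\|_B\le E_s$. This holds for $s=0$ by Assumption~\ref{bound.assum}. If it holds for $s$, then Theorem~\ref{acc.thm} and the choice of $T$ give
\[
\|\tilde x^{(s+1)}-\xopt\|_B\le\frac\theta2E_s+\frac{C_0\Lambda\zeta_s}{\theta^2}=E_{s+1}.
\]
The stated error bound follows because $B\succeq2I$.

Next we bound the messages. In epoch $s$ we have $\rho_0\le2E_s$. Every product input therefore has norm at most $2C_0\Lambda E_s/\theta$, and every reply $A_i\hat w$ has norm at most $3C_0\Lambda E_s/\theta$. For $s\ge1$, the two opening messages differ from their midpoints by at most
\[
E_s+E_{s-1}+\zeta_s+2\zeta_{s-1}\le5E_s/\theta .
\]
For $s=0$, they differ by at most $1+\zeta_0\le5E_0/\theta$. All these bounds are at most $U_s/4=5C_0\Lambda E_s/\theta$. So there is no overload, and the ideal run is the actual run.

By Lemma~\ref{solver.lem}, an epoch costs $O(NT)=O(N\theta^{-1}\log(1/\theta))$ activations. We need $\lceil\log(\sqrt D/\epsilon)/\log(1/\theta)\rceil$ epochs. The bounds on the activations and on $n$ now follow from $\tau_0=O(\log2m)$, $\theta^{-2}\le40\chi$, and $\Lambda\le N^{O(1)}$.
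\end{proof}

\section{Hard Examples}\label{lower.sec}

\subsection{A Matching Lower Bound}

With about $4^r$ coordinates in a block, the Hessians can contain a direction for every half of a group of $2r$ nodes. Whichever half a method activates, some direction is visible only to the other half. The regularizer then joins such directions into a chain.

\begin{theorem}\label{lower.thm}
Suppose that $|\cN_i|=D$ for all $i$. Let $r$ and $K$ be positive integers with $2r\le D$ and $4^{r+1}K\le m$. There are Hessians $\mathbf A$ and a weighted elastic net regularizer $R$ with the following property. For every first-order method for $\mathbf A$ that makes at most $NK/4$ activations, there is a problem in $\cP$ with regularizer $R$ on which the output $\bar x$ satisfies
\[
\|\bar x-\xopt\|\ge\tfrac12\exp\Big(-2K\sqrt{N/(r\chi)}\Big).
\]
\end{theorem}
\begin{proof}
\emph{Hessians and regularizer.} The bipartite graph $\{(v,i):i\in\cN_v\}$ is $D$-regular, so it is a union of $D$ disjoint perfect matchings. Taking $2r$ of them gives sets $\Gamma_v\subseteq\cN_v$ of size $2r$, with every node in exactly $2r$ sets. For each $r$-element set $S\subseteq\Gamma_v$, give the label $S$ to $2K$ coordinates of block $v$. This labels $2K\binom{2r}{r}\le4^rK$ coordinates per block. Let $A_i$ be the projection onto all coordinates whose label contains $i$. Choosing $W$ amounts to choosing, in each block, an orthonormal family with $2K$ vectors of each label.

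Let $\cV\subset\mathbb R^m$ be the span of the first $\lceil m/2\rceil$ coordinate vectors, and set
\[
R_v(x_v)=\frac\mu2\|x_v\|^2+2\sum_{c>\lceil m/2\rceil}|x_{v,c}| .
\]

\emph{The chain.} In each block $v$ we will choose orthonormal vectors $u_1,\dots,u_{2K}\in\cV$ and $w_0,\dots,w_{2K}\in\cV^\perp$, and labels $L_1,\dots,L_{2K}$. Define the \emph{links}
\[
e_1=\tfrac12(u_1+w_1)+\tfrac1{\sqrt2}w_0,\qquad
e_j=\tfrac12(u_j+w_j-u_{j-1}+w_{j-1})\quad(2\le j\le2K).
\]
They are orthonormal, and $e_j$ receives the label $L_j$. We complete the labeled family with \emph{fillers}, which are orthonormal vectors in $\cV^\perp$ orthogonal to all $w_j$. Block $v$ of $b_i$ is $\frac a2e_1$ if $i\in L_1$, and zero otherwise. The number $a>0$ is fixed below.

For $x_v\in\cV$, put $z_j=u_j\tp x_v$ and $z_0=a$. Up to a constant, block $v$ contributes to $G$ the amount
\[
\frac r{8N}\sum_{j=1}^{2K}(z_j-z_{j-1})^2+\frac\mu2\|x_v\|^2 .
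\]
Its minimizer over $\cV$ is $\xopt_v=\sum_{j\ge1}z_j^\star u_j$, where
\[
z_j^\star=a\,\frac{\cosh(\omega(2K+\frac12-j))}{\cosh(\omega(2K+\frac12))},\qquad
2\cosh\omega-2=\frac{4N}{r\chi},\quad\omega>0 .
\]
In particular, $\omega\le2\sqrt{N/(r\chi)}$. Fix $a$ so that $\sum_{j=0}^{2K}(z_j^\star)^2=1/N$. Then $\|\xopt\|\le1$ and $\|b_i\|^2\le2ra^2/4\le1$. It follows that $\|\nabla F(\xopt)\|_\infty\le2$, so the optimality conditions also hold in the $\ell_1$-penalized coordinates. Thus $\xopt$ minimizes $G$, and the problem lies in $\cP$. The $z_j^\star$ decrease and satisfy $z^\star_{j+K}\ge e^{-\omega K}z^\star_j$, so
\begin{equation}\label{tail.eq}
\sum_{j=K}^{2K}(z_j^\star)^2\ge e^{-2\omega K}\sum_{j=0}^{K}(z_j^\star)^2\ge\frac{e^{-2\omega K}}{2N}.
\end{equation}

\emph{The adversary.} Each reply is a sum of contributions from the blocks, and block $v$ contributes only when a node of $\Gamma_v$ is activated. We treat each block separately. Divide the activations of $\Gamma_v$ into consecutive \emph{rounds} of length $r$, and record block $v$ of each of their query points.

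During round $j\le K$, answer using only $e_1,\dots,e_{j-1}$, with no linear term if $j=1$. When the round ends, let $L_j$ consist of $r$ nodes of $\Gamma_v$ that it did not activate. Choose $u_j$ and $w_j$, and also $w_0$ if $j=1$, orthogonal to all recorded points and all earlier choices.

If round $K$ ends, choose all remaining vectors, including the fillers, in the same way. Choose the remaining labels arbitrarily, and answer truthfully from then on. If the method stops before round $K$ ends, call the block \emph{quiet}. In that case, also record $\bar x_v$, end the current round, and complete the construction in the same way. At most $rK$ points are recorded before completion. Both $\cV$ and $\cV^\perp$ have dimension at least
\[
2\cdot4^rK\ge rK+(2K+1)+4^rK,
\]
so all these choices are possible.

The answers agree with the final problem. Indeed, a node activated in round $j$ is not in $L_j$, so its function does not involve $e_j$. Links $e_l$ with $l>j$ are built from vectors of index at least $j$. Those vectors and the fillers were chosen after the query, and are orthogonal to it.

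The sets $\Gamma_v$ receive at most $2r\cdot NK/4$ activations in total. A block that is not quiet accounts for at least $rK$ of them, so at least $N/2$ blocks are quiet. In a quiet block, $\bar x_v$ is orthogonal to $u_K,\dots,u_{2K}$. Summing~\eqref{tail.eq} over these blocks gives $\|\bar x-\xopt\|^2\ge e^{-2\omega K}/4$.
\end{proof}

\begin{corollary}\label{tight.cor}
Let the graph be regular, let $\chi\ge N$ and $\epsilon\le\min\{1/\chi,e^{-5}\}$, and put
\[
M_\epsilon=\sqrt{N\chi\min\{D,\log m\}}\;\log(1/\epsilon).
\]
If $m\ge\max\{256,(M_\epsilon/N)^2\}$, then $M^\star(\epsilon)=\Theta(M_\epsilon)$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{upper.thm} with zero dither. For the lower bound, take
\[
r=\min\big\{\lfloor D/2\rfloor,\ \lfloor\tfrac14\log_2m\rfloor-1\big\},\qquad
K=\big\lfloor\tfrac15\sqrt{r\chi/N}\,\log(1/\epsilon)\big\rfloor .
\]
Then $r,K\ge1$, $4^{r+1}\le\sqrt m$, and $K\le M_\epsilon/N\le\sqrt m$. Theorem~\ref{lower.thm} gives an error of at least $\frac12\epsilon^{2/5}>\epsilon$. Hence $M^\star(\epsilon)>NK/4=\Omega(M_\epsilon)$.
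\end{proof}

Some condition on $m$ is necessary, since $N(Dm+1)$ exact gradients determine the problem. The stated condition holds for all sufficiently large $m$.

The extra factor comes from the freedom in the regularizer. To see this, fix $R=\frac\mu2\|x\|^2$ and run Katyusha~\cite{AZ} from $0$. For each sample order $\sigma$, its error is $\Pi_\sigma\xopt$, where $\Pi_\sigma$ is a polynomial in the Hessians. Katyusha reduces the expected objective gap by a factor $\delta$ in $O((N+\sqrt{N\chi})\log(1/\delta))$ activations. Take $\delta=\epsilon^2/(2d\chi)$ and sum over an orthonormal basis of vectors $\xopt$. This gives $\mathbf E\|\Pi_\sigma\|_F^2\le\epsilon^2$, so a single order achieves accuracy $\epsilon$ for all data and all $W$. For $\chi\ge N$ and $\epsilon\le1/(m\chi)$, ridge regression therefore needs only $O(\sqrt{N\chi}\log(1/\epsilon))$ activations.

\subsection{Independent Sampling Overloads Almost Surely}

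We recall the method of~\cite[Algorithm~2]{MP} for $R=0$. Epoch $s$ opens with the same two exchanges as Algorithm~\ref{dist.alg}. Starting from $\tilde x^{(s)}$, it then takes $T$ steps
\[
x\leftarrow x-\eta\Big(\hat\nabla f_\ell-\hat g_\ell^{(s)}+\frac1N\sum_i\hat g_i^{(s)}\Big).
\]
Here $\ell$ is a fresh uniform node, and $\hat\nabla f_\ell$ is its quantized gradient at the quantized current point. The next iterate $\tilde x^{(s+1)}$ is the average of the $T$ new points. The four kinds of message have interval sizes $C_a,C_b,C_c,C_d$ times $\kappa^{(s+1)/2}$, and the dithers are independent and uniform. The convergence condition of~\cite{MP} implies $\mu\eta T>1$.

\begin{theorem}\label{overload.thm}
On any connected graph, let $m=1$, $R=0$, $f_1=\frac12(x_1-1)^2$, and $f_i=\frac18x_i^2$ for $i>1$, so that $\mu=1/(4N)$. For all $\eta$ and $T$ with $\mu\eta T>1$, all $n$, all $\kappa\in(0,1)$, and all positive $C_a,C_b,C_c,C_d$, the method of~\cite{MP} overloads with probability one.
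\end{theorem}
\begin{proof}
It suffices to consider ideal quantizers. Call an epoch \emph{blind} if all its samples equal node $2$. In a blind epoch, every step moves $x_1$ by $-\eta(\tilde x_1^{(s)}-1)/N$ plus quantization errors. Put $\gamma=\eta(T+1)/(2N)>2$ and $\xi_s=\kappa^{-s/2}(\tilde x_1^{(s)}-1)$. Then
\[
\xi_{s+1}=-\lambda\xi_s+\varepsilon_s,\qquad\lambda=(\gamma-1)/\sqrt\kappa>1 .
\]
The term $\varepsilon_s$ is a fixed linear combination of the epoch's quantization errors, scaled by $\kappa^{-s/2}$. The error in $\hat x_1^{(s)}$ has a nonzero coefficient in it. Given the samples, these terms are therefore independent of each other and of the past. They are bounded and have densities at most $c_1$, uniformly in $s$.

In a blind epoch, $\tilde x_1^{(s+1)}-\tilde x_1^{(s)}=\kappa^{s/2}(-\gamma\xi_s+\sqrt\kappa\,\varepsilon_s)$. So there is a constant $c_2$, independent of $s$, such that $|\xi_s|>c_2$ forces an overload when $\tilde x_1^{(s+1)}$ is sent.

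Condition on the past and on epochs $s,\dots,s+j$ being blind. Then $\xi_{s+j}$ has density at most $c_1\lambda^{1-j}$. For a large fixed $j$, it exceeds $c_2$ in absolute value with probability at least $1/2$. Thus every stretch of $j+2$ epochs contains an overload with conditional probability at least $\frac12N^{-T(j+1)}$. There are infinitely many disjoint stretches, so an overload occurs almost surely.
\end{proof}

The waiting time may be very long, so the theorem is consistent with the finite simulations in~\cite{MP}.

\section{Conclusion}\label{conclusion.sec}

No choice of intervals makes the semi-stochastic method of~\cite{MP} overload-free in general. A periodic order chosen from the Hessians does give this guarantee, within a factor $\sqrt{\min\{D,\log2m\}}$ of the accelerated stochastic rate. Under the conditions of Corollary~\ref{tight.cor}, that factor is necessary.

Our counts exclude the one-time offline stage, and we have not optimized the word length or the constants, which are large. The lower bound concerns gradient evaluations by basis-independent designs. It does not cover protocols that transmit the Hessians, or orders tailored to the coordinates of one regularizer. The optimal rate for such protocols, and for small $m$, is not determined here.

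\appendix
\section*{Appendix: Proof of Theorem~\ref{acc.thm}}

\emph{The norm defined by the solver.} Apply (S1) and (S3) with $\Psi=0$ and $\zeta=0$. If $Zg=0$, then (S1) gives $g=0$, so $P=Z^{-1}$ exists. Taking $g=-P\delta$ gives $\|(P-B)\delta\|_{B^{-1}}\le\frac1{10}\|\delta\|_B$ for all $\delta$. Since $P$ is symmetric,
\[
I\preceq0.9B\preceq P\preceq1.1B .
\]
Let $\delta_t=x_t-y_t$ and $\xi=3\Lambda\zeta$. Let $v_t=\nabla Q(x_t)+\psi_t\in\partial\Phi(x_t)$, with the exact gradient. If $g_t$ is the computed value of $\nabla Q(y_t)$, then
\[
v_t+P\delta_t=(g_t+B\delta_t+\psi_t)+(P-B)\delta_t+H\delta_t+(\nabla Q(y_t)-g_t).
\]
The $B^{-1}$-norm of the right side is at most $0.3\|\delta_t\|_B+2\Lambda\zeta$. Therefore
\begin{equation}\label{rel.eq}
\|v_t+P\delta_t\|_{P^{-1}}\le\tfrac13\|\delta_t\|_P+\xi .
\end{equation}
Let $\hat v_t$ be the computed value of $v_t$. By (S3), $w_t=-Z\hat v_t+w'$, where $w'$ is the output for $g=0$ with the same product errors. By (S1), $0.9\|w'\|_B\le\Lambda\zeta$. Hence
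\begin{equation}\label{lin.eq}
\|w_t+Zv_t\|_P\le\xi .
\end{equation}
We now change variables so that $P=I$, $x^\dagger=0$, and $\Phi(0)=0$. By~\eqref{sc.eq}, $\Phi$ is $\theta^2$-strongly convex in these variables. Define $V_t=\Phi(x_t)+\frac{\theta^2}2\|z_t\|^2$.

\emph{The first step.} Strong convexity, $z_0=x_0$, and~\eqref{rel.eq} give
\[
V_0\le v_0\tp x_0=v_0\tp y_0+v_0\tp\delta_0\le\big(\tfrac43\|\delta_0\|+\xi\big)\|y_0\|+\xi\|\delta_0\|-\tfrac23\|\delta_0\|^2 .
\]
Since $V_0\ge0$, both $\|\delta_0\|$ and $\sqrt{V_0}$ are $O(\|y_0\|+\xi)$.

\emph{Later steps.} Let $z_t^\circ=(1-\theta)z_{t-1}+\theta x_t-v_t/\theta$, and let $V_t^\circ$ be $V_t$ with $z_t^\circ$ in place of $z_t$. Combine the subgradient inequalities from $x_t$ to $x_{t-1}$ and to $0$, with weights $1-\theta$ and $\theta$:
\[
\Phi(x_t)\le(1-\theta)\Phi(x_{t-1})+v_t\tp\big(x_t-(1-\theta)x_{t-1}\big)-\tfrac{\theta^3}2\|x_t\|^2 .
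\]
Convexity of the squared norm gives
\[
\tfrac{\theta^2}2\|z_t^\circ\|^2\le(1-\theta)\tfrac{\theta^2}2\|z_{t-1}\|^2+\tfrac{\theta^3}2\|x_t\|^2-\theta v_t\tp\big((1-\theta)z_{t-1}+\theta x_t\big)+\tfrac12\|v_t\|^2 .
\]
Add these and use $x_{t-1}+\theta z_{t-1}=(1+\theta)y_t$. With $\beta=1-\theta^2\ge15/16$, we obtain
\[
V_t^\circ-(1-\theta)V_{t-1}\le\beta v_t\tp\delta_t+\tfrac12\|v_t\|^2=\tfrac12\|v_t+\beta\delta_t\|^2-\tfrac{\beta^2}2\|\delta_t\|^2 .
\]
By~\eqref{rel.eq}, $\|v_t+\beta\delta_t\|\le0.4\|\delta_t\|+\xi$. It follows that
\begin{equation}\label{pot.eq}
V_t^\circ+\tfrac14\|\delta_t\|^2\le(1-\theta)V_{t-1}+\xi^2 .
\end{equation}
By~\eqref{lin.eq}, $\|z_t-z_t^\circ\|\le\xi/\theta$. So $\sqrt{V_t}\le\sqrt{V_t^\circ}+\xi\le(1-\theta/2)\sqrt{V_{t-1}}+2\xi$, and
\[
\sqrt{V_t}\le e^{-\theta t/2}\sqrt{V_0}+4\xi/\theta=O(\rho_t).
\]
Strong convexity, \eqref{pot.eq}, \eqref{rel.eq}, and~\eqref{lin.eq} now show that $\theta\|x_t\|$, $\theta\|z_t\|$, $\|\delta_t\|$, $\|v_t\|$, and $\|w_t\|$ are all $O(\rho_t)$. This proves the first assertion.

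For $t\ge1$, the point $y_t$ is a convex combination of $x_{t-1}$ and $z_{t-1}$. So $x_t-y_0$ and $y_t-y_0$ have norm $O(\rho_0/\theta)$. This remains true in the original variables, because $P\succeq I$ there. Finally, each solver call has displacement $\delta_t$ or $w_t$, so (S2) bounds its product inputs by $O(\Lambda\rho_0)$. \qed

\end{document}
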